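# Local recovery on a prior support from few of the measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local recovery bound controls the reconstruction error on a prior support $T$ only. We show that, for a suitable matrix, such a bound needs only a small part of the data. Fix a compression ratio $n/m\ge 2$ and $\eta\in(0,\frac12)$. For large $m$ we construct an $m\times n$ matrix with unit columns for which weighted $\ell_1$ minimization, run on $O(|T|+k\log n)$ rows, recovers $x_T$ with error at most $m^{\eta}\epsilon+m^{-1/2+\eta}\tau$. Here $\epsilon$ is the noise level and $\tau$ is the $\ell_1$ norm of $x$ outside $T$ and outside its $k$ largest entries. This holds for all signals and all $T,k$ with $|T|+k\le m^{1-2\eta}$. No matrix and no decoder, even one reading every row, improves either coefficient by more than $2m^\eta$. We also show that the noise coefficient and the number of rows read per coordinate cannot both stay bounded while the coefficient of $\tau$ tends to zero.

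## 1. Introduction

Compressed Sensing (CS) estimates a nearly sparse vector $x\in\mathbb R^n$ from $m<n$ noisy linear measurements. When a set $T$ of important coordinates is known in advance, one can lower their weight in the $\ell_1$ norm [15], [6]. Najiya, Sonkar and Sastry [10] observed that in problems such as interior tomography only the error on $T$ matters, and they bounded this error through the coherence $\mu$ of the matrix. Their bound applies when $|T|=O(1/\mu)$. It charges the part of $x$ outside $T$ with a coefficient of order $\mu\sqrt{|T|}$.

### 1.1 Motivation for this work

The conclusion of [10] is local, but its decoder uses all $m$ measurements. In the motivating application one also wants to reconstruct a small region from a small part of the data. We therefore ask how many measurements must be *read* once $T$ is announced. The matrix is fixed before $T$ is known, and the guarantee must hold for every signal.

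Standard methods pay for reading less. Keeping a fixed set of $q$ rows gives an exterior coefficient of order at least $q^{-1/2}$. Correlating the data with the columns of a matrix that has $q$ nonzero entries per column gives at best order $1/q$. Reaching the optimal order $m^{-1/2}$ in these ways takes about $\sqrt m$ measurements or more, even for one coordinate.

We show that, at any fixed compression ratio, a *constant* number of measurements per coordinate gives $m^{-1/2+\eta}$, with noise coefficient $m^\eta$. The same example removes the factor $\sqrt{|T|}$ and allows $|T|$ up to $m^{1-2\eta}$.

Section 2 fixes notation and recalls earlier results. Section 3 gives the constructions. Section 4 proves lower bounds and compares the results with earlier ones, and Section 5 concludes.

## 2. Compressed sensing

Let $y=Ax+\xi$, where $\|\xi\|_2\le\epsilon$ and $A\in\mathbb R^{m\times n}$ has columns $a_j$ of norm at most one. For unit columns, the coherence is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. If $n\ge2m$, the Welch bound gives $\mu\ge(2m)^{-1/2}$.

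For $k\ge0$, let $T_0$ index $k$ largest entries of $x$ in absolute value. For $Q\subset[m]$, the symbols $A^Q$ and $y^Q$ denote restrictions to the rows in $Q$. We write $E_{T,S}$ for the submatrix of $E$ with rows $T$ and columns $S$, and $\|E\|$ for the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Prior support constraint with partial data

Let $T\subset[n]$ be nonempty, $t=|T|$ and $w\in[0,1]$. We run the weighted program on a set $Q$ of rows:
$$
(P^Q_{1,w})\qquad \min_v\ w\|v_T\|_1+\|v_{T^c}\|_1\quad\text{subject to}\quad\|y^Q-A^Qv\|_2\le\epsilon .
$$
Let $x^*$ be a minimizer and $h=x^*-x$. For any $U\supset T$, the weights are at most one on $U$ and equal to one off $U$. Comparing the objective at $x^*$ and at $x$ gives $\|h_{U^c}\|_1\le\|h_U\|_1+2\|x_{U^c}\|_1$. Hence
$$
\|A^Qh\|_2\le2\epsilon,\qquad \|h\|_1\le2\|h_U\|_1+2\|x_{U^c}\|_1. \tag{1}
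$$

The lower bounds concern arbitrary decoders. We say that *$Q$ recovers $T$ at order $k$ with coefficients $(C_0,C_1)$* if, for every $\epsilon\ge0$, some function $\hat x_T$ of $y^Q$ satisfies
$$
\|\hat x_T-x_T\|_2\le C_0\epsilon+C_1\|x_{T^c\cap T_0^c}\|_1 \tag{2}
$$
for all $x$ and all $\|\xi\|_2\le\epsilon$.

### 2.2 Previous work

**Theorem 2.1** (Najiya, Sonkar and Sastry [10]). *Let $A$ have unit columns and let $Q=[m]$. Suppose that*
$$
\Delta=1+\mu+w\mu\sqrt t-\mu t-2w\mu\sqrt{t\,|T\cap T_0|}>0 .
$$
*Then*
$$
\|x^*_T-x_T\|_2\le\frac{2\sqrt{1+(t-1)\mu}}{\Delta}\,\epsilon+\frac{2\mu\sqrt t}{\Delta}\big(w\|x_{T\cap T_0^c}\|_1+\|x_{T^c}\|_1\big). \tag{3}
$$

For $t=1$ this is the setting of deterministic point queries. Nelson, Nguyen and Woodruff [12] answer such queries with sparse incoherent matrices, using at least of order $1/C_1$ nonzero entries per column. Nelson and Nguyen [11] prove lower bounds on that sparsity. Price [13] estimates $x_T$ from $O(t)$ measurements, but his guarantee is probabilistic, for a signal and a set fixed before the matrix is drawn.

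Our constructions borrow several ideas.

- Small dense blocks arranged on a graph, or in a tensor product, were used by Guruswami, Lee and Wigderson [8] and by Indyk and Szarek [9] to build almost Euclidean sections of $\ell_1^n$. There the sparse matrix defines the kernel. Here it belongs to the decoder, and the sensing matrix is dense.
- For a single coordinate without noise, our question is dual to asking for a sparse matrix with a well spread kernel, so [8] is the closest precedent.
- The telescoping identity in Lemma 3.2 is the Boolean sum of approximation theory [7]. Random signs between flat matrices appear, for example, in [1].

We use the following published results.

**Theorem 2.2** (Rudelson and Vershynin [14]; see also [5, Chapter 12]). *Let $v_1,\dots,v_N\in\mathbb R^{2N}$ satisfy $\|v_r\|_\infty\le K$, and let $\sigma_r$ be independent uniform signs. For $1\le u\le N$,*
$$
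\mathbb E\max_{|U|\le u}\Big\|\sum_r\sigma_r(v_r)_U(v_r)_U^{\top}\Big\|\le CK\sqrt u\,\log^2(2N)\,\Big\|\sum_rv_rv_r^{\top}\Big\|^{1/2}.
$$

**(F1)** [3] If $p$ is a power of four, then $\mathbb R^p$ has $p/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm p^{-1/2}$.

**(F2)** For $d,g\ge3$ there is a $d$-regular bipartite graph of girth at least $g$ with at most $d^g$ vertices on each side. One may take the bipartite double cover of a graph of Erdős and Sachs [4].

**(F3)** [2] Let $G$ be an $r\times n$ matrix of independent uniform signs, with $r\ge Cu\log n$. With probability at least $1-2e^{-cr}$, all $u$-sparse $v$ satisfy $\frac12\|v\|_2\le r^{-1/2}\|Gv\|_2\le\frac32\|v\|_2$.

## 3. Local recovery bounds from few measurements

Our main result is the following.

**Theorem 3.1.** *Let $\eta\in(0,\frac12)$, $m\ge m_0(\eta)$ and $2m\le n\le m^{1+c\eta^2}$. There is a matrix $A\in\mathbb R^{m\times n}$ with unit columns that has the following property. For every nonempty $T\subset[n]$ and every $k\ge0$ with $|T|+k\le m^{1-2\eta}$, there is a set $Q=Q(T,k)$ of rows with*
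$$
|Q|\le (n/m)^{C/\eta}\,|T|+Ck\log n
$$
*such that, for all $x$, all $\|\xi\|_2\le\epsilon$ and all $w\in[0,1]$, every minimizer of $(P^Q_{1,w})$ obeys*
$$
\|x^*_T-x_T\|_2\le m^{\eta}\epsilon+m^{-1/2+\eta}\,\|x_{T^c\cap T_0^c}\|_1. \tag{4}
$$

The proof writes the identity matrix as $ZM+E$. The rows of $M$ are measurements, the rows of $Z$ are sparse, and all small submatrices of $E$ have small norm.

Let $\rho\ge2$ be an integer, let $p\ge2\rho$ be a power of four, and put $d=\rho p$. Let $W\in\mathbb R^{p\times d}$ consist of $\rho$ of the bases in (F1), and put $F=I-W^{\top}W$. Since $WW^\top=\rho I$,
$$
F_{ii}=0,\qquad |F_{ij}|\le p^{-1/2},\qquad\|F\|\le\rho. \tag{5}
$$
A *layer* is a matrix $\Pi^{\top}(F\oplus\dots\oplus F)\Pi$, where $\Pi$ is a signed permutation matrix. The first lemma shows that a layer can be repeated without reading any further measurements.

**Lemma 3.2.** *Let $E=E_1\cdots E_b$ be a product of $N\times N$ layers, at most $J$ of which are distinct. There is a matrix $M$ with at most $JN/\rho$ rows and $\|M\|\le1$ such that every $T\subset[N]$ has a set $Q_1$ of at most $Jp|T|$ rows with*
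$$
\|h_T\|_2\le b\sqrt J\rho^{\,b}\,\|M^{Q_1}h\|_2+\|(Eh)_T\|_2\qquad\text{for all } h\in\mathbb R^N. \tag{6}
$$

**Proof.** Write the distinct layers as $I-Z_jZ_j^{\top}$, where $Z_j=\Pi_j^{\top}(W^{\top}\oplus\dots\oplus W^{\top})$. Each $Z_j$ has $N/\rho$ columns, norm $\sqrt\rho$, and at most $p$ nonzero entries in a row. If $E_i$ is layer number $j(i)$, then
$$
I-E=\sum_{i=1}^b(I-E_i)E_{i+1}\cdots E_b=\sum_jZ_jM_j,\qquad M_j=\sum_{i:\,j(i)=j}Z_j^{\top}E_{i+1}\cdots E_b .
$$
Place the $Z_j$ side by side to form $Z$, and stack the $M_j$ to form $M'$. Then
$$
I=ZM'+E,\qquad \|Z\|\le\sqrt{J\rho},\qquad \|M'\|\le b\rho^{\,b-1/2}.
$$
Take $M=M'/(b\rho^{\,b-1/2})$, and let $Q_1$ be the union of the supports of the rows of $Z$ indexed by $T$. ∎

**Lemma 3.3.** *Let $n\ge d^4$, let $\ell$ be the largest integer with $d^{2\ell+2}\le n$, and put $\lambda=2d\rho^{\ell}$. For some $N\in[n,2n]$ there is a product $E$ of $4\ell$ layers of size $N$, at most eight of them distinct, such that*
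$$
\|E_{T,S}\|\le\Lambda\sqrt{\frac{|T|+|S|}{N}}\quad\text{for all }T,S\subset[N],\qquad\text{where } \Lambda=C\lambda^4\log^5n. \tag{7}
$$

**Proof.** *Step 1: entries of order $N^{-1/4}$.* By (F2), there is a $d$-regular bipartite graph of girth at least $2\ell+1$ with at most $d^{2\ell+2}\le n$ edges. Take disjoint copies with $N\in[n,2n]$ edges in total, and index the coordinates by edges.

Let $E_L$ act by $F$ on the $d$ edges at each left vertex, and define $E_R$ likewise on the right. Both are layers. Let $P=E_LE_RE_L\cdots$, with $\ell$ factors.

Since $F$ has zero diagonal, $P_{ef}$ is a sum over sequences $e=e_0,e_1,\dots,e_\ell=f$ in which consecutive edges are distinct and meet alternately on the left and on the right. The meeting vertices form a non-backtracking walk of length $\ell-1$ whose endpoints are determined by $e$ and $f$. The girth allows at most one such walk. Using (5) and $d^{2\ell+4}>n$, we get
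$$
|P_{ef}|\le p^{-\ell/2}=\rho^{\ell/2}d^{-\ell/2}\le\lambda N^{-1/4},\qquad\|P\|\le\lambda. \tag{8}
$$

*Step 2: entries of order $N^{-1/2}$.* Let $\Pi$ be a uniformly random signed permutation matrix. An entry of $\sqrt N\lambda^{-2}P\,\Pi^{\top}P$ has the form
$$
X=\sum_r\sigma_ru_{r,\pi(r)},\qquad u_{r,r'}=\sqrt N\lambda^{-2}P_{er}P_{r'f},
$$
where $\pi$ is a uniform permutation and the $\sigma_r$ are independent signs. By (8), $|u_{r,r'}|\le1$ and $\sum_{r,r'}u_{r,r'}^2\le N$.

We have $\cosh u\le1+u^2$ for $|u|\le1$, and $N!/(N-j)!\ge(N/e)^j$. Expanding the product below therefore gives
$$
\mathbb Ee^{\pm X}\le\mathbb E\prod_r\big(1+u_{r,\pi(r)}^2\big)\le\sum_{j=0}^N\frac{(N-j)!}{N!}\,\frac{N^j}{j!}\le e^e .
$$
By Markov's inequality and a union bound, some $\Pi$ has $|X|\le4\log N$ for all $N^2$ entries. Fix this $\Pi$, and put $B=P\,\Pi^{\top}P\,\Pi$ and $\beta=4\lambda^2\log N$. Then
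$$
|B_{ef}|\le\beta N^{-1/2},\qquad\|B\|\le\beta.
$$

*Step 3: all submatrices.* Let $D$ be a diagonal matrix of fresh random signs $\sigma_r$, and put $E=B\,(DBD)$. This is a product of $4\ell$ layers. Each is a conjugate of $E_L$ or $E_R$ by one of $I,\Pi,D,\Pi D$, so at most eight are distinct.

Let $v_r\in\mathbb R^{2N}$ be column $r$ of $B$ followed by row $r$ of $B$. Then $\|v_r\|_\infty\le\beta N^{-1/2}$ and $\|\sum_rv_rv_r^{\top}\|\le2\beta^2$. Moreover, $BDB$ is the upper right block of $\sum_r\sigma_rv_rv_r^{\top}$.

Put $\theta_u=\max_{|T|+|S|\le u}\|E_{T,S}\|$. The last factor $D$ in $E$ does not affect this quantity, so Theorem 2.2 gives
$$
\mathbb E\,\theta_u\le C\beta^2\sqrt{u/N}\,\log^2N .
$$
Sum $\theta_u/\sqrt u$ over the powers of two $u\le N$, and choose $D$ for which the sum is at most its mean. This proves (7) when $|T|+|S|\le N/2$. In the remaining case use $\|E\|\le\beta^2$. ∎

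**Proof of Theorem 3.1.** *Parameters.* Put $R=n/m$ and $\rho=\lceil64R\rceil$. Let $p$ be the least power of four with $p\ge\rho^{8/\eta}$. Then $d\le R^{C/\eta}$. If the constant $c$ in the theorem is small enough, we have $d^4\le m^{\eta/4}$ and $n\le m^2$. Take $E$ from Lemma 3.3. Since $\rho^{4\ell}\le(d^{2\ell})^{\eta/4}\le m^{\eta/2}$,
$$
\lambda^4\le16\,m^{3\eta/4}. \tag{9}
$$

*The matrix.* Lemma 3.2 provides $M$ with at most $8N/\rho\le m/4$ rows. We keep its first $n$ columns and extend vectors of $\mathbb R^n$ by zeros when applying $E$.

Next take a sign matrix $G$ with $\lfloor m/2\rfloor$ rows. For $1\le s\le m^{1-2\eta}$, let $G_s$ consist of its first $r_s=\lceil Cs\log n\rceil$ rows, which exist when $m$ is large. By (F3) and a union bound over $s$, we can choose $G$ so that every $\Phi_s=r_s^{-1/2}G_s$ satisfies the inequalities of (F3) with $u=1024s$.

Stack $M/2$ and $G/\sqrt m$. The resulting columns have norm at most one. Add a row that brings each norm to one, and then zero rows up to a total of $m$. This is $A$. The added rows are never read.

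*The rows that are read.* Given $T$ and $k$, put $s=k+\lfloor t/\log n\rfloor$. Let $Q$ consist of the rows $Q_1$ from Lemma 3.2 and, if $s\ge1$, the rows of $G_s$. Then $|Q|\le8pt+C(t+k\log n)$, which is within the stated bound.

*Two estimates for arbitrary $h$.* Split $h$ into blocks $h^{(1)},h^{(2)},\dots$ of $u$ entries, in order of decreasing magnitude. The usual comparison of consecutive blocks gives
$$
\sum_{j\ge2}\|h^{(j)}\|_2\le\|h\|_1/\sqrt u. \tag{10}
$$
Suppose $s\ge1$ and take $u=1024s$. Then $\|h^{(1)}\|_2\le2\|\Phi_sh\|_2+3\|h\|_1/\sqrt u$. Adding (10) yields
$$
\sqrt s\,\|h\|_2\le2\sqrt m\,\|A^Qh\|_2+\tfrac18\|h\|_1. \tag{11}
$$
Now take $u=s$ and apply (7) to each block. Since $t+s\le3s\log n$ and $N\ge m$,
$$
\|(Eh)_T\|_2\le\Lambda\sqrt{\frac{3\log n}{m}}\,\big(\sqrt s\,\|h\|_2+\|h\|_1\big).
$$
This also holds for $s=0$: then $t<\log n$, and we apply (7) to single columns. Combining it with (6) and (11), we obtain
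$$
\|h_T\|_2\le L\Big(\|A^Qh\|_2+\frac{\|h\|_1}{\sqrt m}\Big),\qquad L=C\lambda^4\log^6n. \tag{12}
$$
By (9), $19L\le m^\eta$ for large $m$. In particular $L\sqrt{t/m}\le\frac18$.

*The error.* Let $h=x^*-x$ and $\tau=\|x_{T^c\cap T_0^c}\|_1$. Since $k\le s$, the estimates (11) and (12) give
$$
\|h_{T_0}\|_1\le4\sqrt m\,\epsilon+\tfrac18\|h\|_1,\qquad\|h_T\|_1\le\tfrac14\sqrt m\,\epsilon+\tfrac18\|h\|_1 .
$$
The first is trivial if $s=0$, because $T_0$ is then empty. Using (1) with $U=T\cup T_0$, we find $\|h\|_1\le17\sqrt m\,\epsilon+4\tau$. Substituting this in (12) gives $\|h_T\|_2\le19L\epsilon+4L\tau/\sqrt m$, which implies (4). ∎

If a small power of $m$ rows may be read per coordinate, an explicit matrix attains the best order that (3) can give, with no factor $m^\eta$.

**Theorem 3.4.** *Fix an integer $\ell\ge1$ and $R\ge2$. There is $K=K(\ell,R)$ such that, for large $m$ and $2m\le n\le Rm$, an explicit $m\times n$ matrix with unit columns has the following property. Every $T$ with $1\le t\le\sqrt m/(4K)$ has a set $Q$ of at most $t\,m^{1/\ell}$ rows for which every minimizer of $(P^Q_{1,w})$, $w\in[0,1]$, obeys*
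$$
\|x^*_T-x_T\|_2\le4K\epsilon+4K\sqrt{t/m}\,\|x_{T^c}\|_1 .
$$

**Proof.** Put $\rho=\lceil2\ell4^\ell R\rceil$. Let $p$ be the least power of four with $N=(\rho p)^\ell\ge n$. For large $m$ we have $p\ge2\rho$ and $N\le4^\ell n$.

The matrix $E=F^{\otimes\ell}$ is the product of the $\ell$ layers $I\otimes\dots\otimes F\otimes\dots\otimes I$. By (5), its entries are at most $\rho^{\ell/2}m^{-1/2}$ in absolute value. Lemma 3.2 gives a matrix with at most $\ell N/\rho\le m/2$ rows, of which at most $\ell pt\le t\,m^{1/\ell}$ are read. Keep its first $n$ columns and complete it to $A$ as before. By (6),
$$
\|h_T\|_2\le K\|A^Qh\|_2+K\sqrt{t/m}\,\|h\|_1,\qquad K=\ell^{3/2}\rho^\ell .
$$
Insert (1) with $U=T$, and absorb the term $2Kt\,m^{-1/2}\|h_T\|_2\le\frac12\|h_T\|_2$ on the left. ∎

**Remark 3.5.** In both theorems $Q$ is chosen without looking at the data. The conclusions concern the matrices constructed here, whereas Theorem 2.1 applies to every sufficiently incoherent matrix.

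## 4. Analysis and comparison of the bounds

Suppose that (2) holds, and fix $h\in\mathbb R^n$. With $\epsilon=\|A^Qh\|_2$, both $x=h$ and $x=-h$ can produce the data $y^Q=0$. The triangle inequality then gives
$$
\|h_T\|_2\le C_0\|A^Qh\|_2+C_1\|h_{T^c\cap T_0^c}\|_1, \tag{13}
$$
where $T_0$ now refers to $h$. Our lower bounds on decoders use only (13). They therefore also cover deterministic decoders that choose rows adaptively in the noiseless case: take $Q$ to be the set read on zero data, and apply (13) to $h\in\ker A^Q$.

### 4.1 Comparison of bounds on error

The bound on $C_1$ below is the classical projection argument, credited in [12] to Gluskin and to Ganguly.

**Proposition 4.1.** *Let $n\ge2m$. For every $A$ there is an index $i$ such that, whenever $Q$ recovers a set $T\ni i$ at order $k$,*
$$
C_0\ge1,\qquad C_1\ge\frac1{2\sqrt m},\qquad|Q|\ge\max(|T|,k).
$$

**Proof.** Let $P$ be the orthogonal projection onto the row space of $A$, and choose $i$ with $P_{ii}\le m/n$. The vector $h=e_i-Pe_i$ lies in $\ker A$ and has $h_i\ge\frac12$. Also $\sum_{j\ne i}|h_j|\le\sqrt{nP_{ii}}\le\sqrt m$. So (13) gives the bound on $C_1$.

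Taking $h=e_i$ gives $C_0\ge1$. Vectors supported on $T$ show that the columns of $A^Q$ indexed by $T$ are independent, so $|Q|\ge|T|$.

Finally, column $i$ of $A^Q$ is a combination of the other columns, hence of at most $|Q|$ of them. If $|Q|<k$, this gives a $k$-sparse $h\in\ker A^Q$ with $h_i=1$, contrary to (13). ∎

Thus both coefficients in (4) are optimal within a factor $2m^\eta$. For fixed $\eta$ and $n/m$, the number of rows read is optimal within a constant when $k\log n=O(|T|)$, and within $O(\log n)$ in general.

For comparison, when $n\ge2m$, Theorem 2.1 requires $t=O(\sqrt m)$ and its exterior coefficient is at least $\sqrt{t/(2m)}$. The coefficient in (4) is smaller once $t>2m^{2\eta}$, and the term $\|x_{T^c\cap T_0}\|_1$ no longer appears. The price is the noise coefficient $m^\eta$.

### 4.2 Comparison of bounds on the number of rows read

The estimate $\langle a_i,y\rangle$ of $x_i$ reads the support of $a_i$, and its worst exterior coefficient over $i$ is $\mu$. The following elementary form of the obstruction in [11] shows that this route cannot give Theorem 3.1 or, for $\ell\ge3$, Theorem 3.4.

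**Proposition 4.2.** *If $A$ has unit columns with at most $q$ nonzero entries each, then $\mu\ge(1-m/n)/q$.*

**Proof.** Discard zero rows. Let $D$ be the diagonal part of $AA^{\top}$, and put $H=A^{\top}D^{-1}A$. Then $\operatorname{tr}H\le m$, and Cauchy–Schwarz in each row of $A$ gives $\sum_{i,j}|H_{ij}|\le qn$. Hence
$$
n=\operatorname{tr}D\le\operatorname{tr}\big(D^{-1}(AA^{\top})^2\big)=\sum_{i,j}H_{ij}\langle a_i,a_j\rangle\le m+\mu qn. \qquad ∎
$$

For general decoders, call $A$ *$(q,C_0,C_1)$-local* if each singleton is recovered at order $0$, with coefficients $(C_0,C_1)$, by at most $q$ rows. By (13) and the Hahn–Banach theorem, there are then $q$-sparse vectors $z_i\in\mathbb R^m$ with
$$
\|z_i\|_2\le C_0,\qquad \langle z_i,a_i\rangle=1,\qquad |\langle z_i,a_j\rangle|\le C_1\quad(j\ne i).
$$
Let $Z$ have rows $z_i$. Pairing $Z^{\top}h$ with $a_i$ shows that
$$
|h_i|\le\|Z^{\top}h\|_2+C_1\|h\|_1\qquad\text{for all }h\in\mathbb R^n,\ i\in[n]. \tag{14}
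$$

The next theorem shows that some growth of the noise coefficient in Theorem 3.1 is unavoidable.

**Theorem 4.3.** *If $n\ge2m$ and $A$ is $(q,C_0,C_1)$-local, then*
$$
C_1\ge\tfrac14\exp\big(-9\sqrt q\,C_0\big).
$$

**Proof.** Put $\nu=\sqrt q\,C_0\ge1$, so that $\|z_i\|_1\le\nu$. Discard the zero columns of $Z$, and define
$$
D=\operatorname{diag}\Big(\sum_i|Z_{ir}|\Big)_r,\qquad Y=\nu^{-1/2}ZD^{-1/2},\qquad H=YY^{\top}.
$$
The matrix $H$ is positive semidefinite, has rank at most $m$, and has absolute row sums at most one. Its spectrum therefore lies in $[0,1]$.

Let $b=\lceil4\nu\rceil\le5\nu$, let $\mathcal T_b$ be the Chebyshev polynomial of degree $b$, and consider the polynomial
$$
f(u)=\frac{1-\mathcal T_b(1-2u)}{2b^2u},\qquad\text{so that}\qquad f(\sin^2\theta)=\Big(\frac{\sin b\theta}{b\sin\theta}\Big)^2.
$$
We have $f(0)=1$. On $[0,1]$ we have $0\le f\le1$ and $uf(u)^2\le b^{-2}$. All roots of $f$ are positive, so the absolute values of its coefficients sum to $f(-1)\le6^b$.

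Put $h^{(i)}=f(H)e_i$. Then $\|h^{(i)}\|_1\le6^b$ and $\sum_ih^{(i)}_i=\operatorname{tr}f(H)\ge n-m\ge n/2$. Since $\|Y^{\top}f(H)^2Y\|\le b^{-2}$,
$$
\sum_i\|Z^{\top}h^{(i)}\|_2^2=\nu\operatorname{tr}\big(D^{1/2}Y^{\top}f(H)^2YD^{1/2}\big)\le\frac{\nu\operatorname{tr}D}{b^2}\le\frac{n\nu^2}{b^2}\le\frac n{16}.
$$
Averaging (14) over $i$ gives $\frac12\le\frac14+6^bC_1$. Finally, $6^b\le e^{9\nu}$. ∎

With no restriction on the noise coefficient, three is exactly the number of rows per coordinate needed for a polynomially small $C_1$.

**Theorem 4.4.** *Fix $R\ge4$ and let $4m\le n\le Rm$.*

*(a) Every $(2,C_0,C_1)$-local matrix has $C_1\ge1/(4\log_2m+6)$.*

*(b) There is $\kappa=\kappa(R)>0$ such that a $(3,\sqrt m,m^{-\kappa})$-local matrix exists for all large $m$.*

**Proof.** (a) Regard the supports of the $z_i$ as edges or loops of a multigraph on $[m]$. Repeatedly delete vertices incident with at most three edges. Since $n\ge4m$, a nonempty multigraph remains, in which every vertex meets at least four edges.

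Let $V_r$ be the ball of radius $r$ about a remaining vertex. For some $r\le\log_2m$ we have $|V_{r+1}|<2|V_r|$. At least $2|V_r|$ edges meet $V_r$, and they all lie inside $V_{r+1}$. So two of them lie outside a breadth-first spanning tree of $V_{r+1}$.

These two edges, together with the tree paths from their endpoints to the root, form a subgraph with more edges than vertices and at most $4\log_2m+6$ edges. The corresponding $z_i$ are linearly dependent. Apply (14) to a dependency $h$, at its largest entry.

(b) Put $\rho=\lceil2R\rceil$ and $d=3\rho$. Let $\ell$ be the largest integer with $d^{4\ell+5}\le m/2$. Disjoint copies of the graph in (F2) give a $d$-regular bipartite graph of girth at least $4\ell+5$, with between $m/2$ and $m$ vertices on each side.

Split each left vertex into $\rho$ vertices of degree three. This does not lower the girth. The right vertices index rows, any further rows are zero, and $n$ of the left vertices index columns.

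Let $z_i$ be the indicator of the three neighbours of $i$. Let $a_j$ equal $\frac13(-\frac12)^b$ on the rows at distance $2b+1$ from $j$, for $0\le b\le\ell$, and zero elsewhere. Then $\langle z_j,a_j\rangle=1$.

A vertex $i$ at distance $2b+2\le2\ell+2$ from $j$ has one neighbour at distance $2b+1$ and two at distance $2b+3$. Thus $\langle z_i,a_j\rangle=0$ if $b<\ell$, and $|\langle z_i,a_j\rangle|\le2^{-\ell}$ if $b=\ell$. The inner product also vanishes for all more distant $i$.

Divide the $a_j$ by $\max_j\|a_j\|_2\le\sqrt m/3$, and multiply the $z_i$ by the same number. The decoder $\langle z_i,y\rangle$ then has $C_0\le\sqrt m$ and $C_1\le2^{-\ell}\le m^{-\kappa}$. ∎

## 5. Conclusion

At any fixed compression ratio, a suitable matrix lets weighted $\ell_1$ minimization recover the signal on any prior support with $|T|\le m^{1-2\eta}$ from $O(|T|)$ measurements. Its error coefficients are within $2m^\eta$ of the best attainable from all $m$ measurements.

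Two questions remain open here. With a bounded number of rows per coordinate and polynomially small $C_1$, we have shown only that the least noise coefficient lies between order $\log m$ and $m^\eta$. Also, Theorem 3.1 needs $n\le m^{1+c\eta^2}$, and we do not know how many rows must be read when $n$ is a large power of $m$.
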